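\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cnn}{\C^{n\times n}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\dP}{d_{\mathbb{P}}}
\newcommand{\oA}{\overline{A}}
\newcommand{\la}{\lambda}
\newcommand{\e}{\varepsilon}

\title{\bf A short proof of the polynomial-time bound\\ for the eigenpair homotopy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\small {\bf Abstract.}
B\"urgisser and Cucker showed that a homotopy method finds one approximate
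eigenpair, in Smale's sense, of a complex Gaussian $n\times n$ matrix at average
cost $\Oh(n^8)$, and all eigenpairs at average cost $\Oh(n^9)$. Their smoothed
bounds, for truncated Gaussian perturbations of size $\sigma\le1$ of a matrix of
Frobenius norm one, carry an extra factor $\sigma^{-2}$. We give a short,
self-contained proof for the iteration they analyze, in the same model of exact
arithmetic. It lowers each of the four bounds by a factor of $n$. The main
estimate, previously obtained by integrating over the solution variety, is reduced
to the area of a rational curve.}
\end{quote}

\section{Introduction}

\subsection{The problem}

In 1997 Demmel~\cite[p.~139]{Demmel} asked for a stable eigenvalue algorithm whose
convergence is provably global and fast. B\"urgisser and Cucker~\cite{BC} proposed
to deform a fixed diagonal matrix into the input $A\in\Cnn$ and to track the
eigenpairs with Newton's method. Their main results (Theorems \textsf{Single\_Eigenpair}
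and \textsf{All\_Eigenpairs}, as we may call them after the algorithms) say that this
succeeds almost surely, at average cost $\Oh(n^8)$ for one eigenpair and $\Oh(n^9)$
for all of them. The smoothed costs are $\Oh(n^8/\sigma^2)$ and $\Oh(n^9/\sigma^2)$.

Our aim is a proof of these results that can be checked in one sitting. We keep the
starting matrix, the path, the step size, the notion of approximation and the input
distributions. Theorem~\ref{thm:main} gives the four bounds with $n^7$ and $n^8$ in
place of $n^8$ and $n^9$.

\subsection{A few words on the proof}

The number of steps is bounded by the integral of the squared condition number
$\mu^2$ along the path, and one then takes the expectation of this integral.

For the first part we work with $1/\mu$. This is a singular value, so Weyl's
inequality gives its Lipschitz property at once. Quadratic convergence of Newton's
method comes from subtracting two linear equations.

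The second part is the heart of the matter. Fix all rows of $A$ but the $k$th.
Whatever that row is, the eigenvectors lie on the curve
$u(z)=\mathrm{adj}(A-z)e_k$, which has degree $n-1$. The contribution of row $k$ to
the expected squared condition is at most $1/(\pi\sigma^2)$ times the area of this
curve in projective space, and the area is $\pi(n-1)$. This argument uses Green's
formula in the plane and Fatou's lemma. It replaces the solution variety, the normal
Jacobians, the coarea formula and the moments of random determinants.

\subsection{A few words on cost and stability}

As in~\cite{BC}, arithmetic is exact and each step of the homotopy, including the
evaluation of $\mu$, is charged $\Oh(n^3)$ operations. Remark~\ref{rem:frob} shows
that the operator norm in $\mu$ can be avoided. The theorems of~\cite{BC} make no
assertion about rounding errors, and neither do ours. The printed formulas
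of~\cite{BC} need two corrections, a sign and a scale factor, to describe the
iteration analyzed there; see Remark~\ref{rem:print}.

\subsection{Previous and related work}

Bounding the number of homotopy steps by an integral of the condition number goes
back to Shub~\cite{Shub}. Armentano~\cite{Arm} developed this theory for eigenpairs.
Independently of~\cite{BC}, Armentano, Beltr\'an and Shub~\cite{ABS} obtained the
average bound $\Oh(n^9)$ for all eigenpairs. The five authors then wrote~\cite{ABBCS},
which has the simplest complete proof we know of and gives $\Oh(n^7)$ for one
eigenpair and $\Oh(n^9)$ for all. So the exponent $7$ is not new; we have not seen the
exponent $8$ for all eigenpairs by this method. The proof in~\cite{ABBCS} takes the
convergence theorem for Newton's method from~\cite{Arm} and, like those
in~\cite{BC,ABS}, uses the coarea formula on the solution variety. Much faster
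algorithms of a different kind, which diagonalize a nearby matrix, appear
in~\cite{BGKS,Colbrook}.

Versions of Lemma~\ref{lem:lip} and of Propositions~\ref{prop:newton}
and~\ref{prop:path} are in~\cite{Arm,BC,ABBCS}. Theorem~\ref{thm:gauss}, with $n^2$
in place of $n(n-1)$, is~\cite[Theorem~8]{ABS} and~\cite[Theorem~2.14]{ABBCS}. Our
contribution lies in the proofs, and these borrow several ideas. Banks, Kulkarni,
Mukherjee and Srivastava~\cite{BKMS} bound \emph{eigenvalue} condition numbers by
applying Fatou's lemma to shrinking neighborhoods of the spectrum. We use the same
device, a one-sided Kac--Rice formula, with a weight suited to eigenvectors. The
weight is the area density in the Edelman--Kostlan formula~\cite{EK}. Exposing one
row at a time is standard in smoothed analysis~\cite{SST}. The link between Newton's
method and inverse iteration is classical~\cite{PW}. Treating the start of the path
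separately is due to~\cite{BC11}.

\subsection{Structure of the exposition}

Section~\ref{sec:prelim} contains the definitions, the algorithms and the
statements. Sections~\ref{sec:local} to~\ref{sec:main} contain the proofs. They use
no result from the papers above.

\section{Preliminaries, Basic Ideas, and Main Result}\label{sec:prelim}

\subsection{Spaces and metric structures}

Throughout, $n\ge2$. We write $\|~\|$ for the Euclidean and operator norms,
$\|~\|_F$ for the Frobenius norm, and $A-\la$ for $A-\la\,\mathrm{Id}$. For nonzero
$v,w\in\C^n$, let $P_v$ be the orthogonal projection onto $v^\perp$ and let
$\dP(v,w)=\arccos\frac{|\langle v,w\rangle|}{\|v\|\|w\|}$. Then
$\|P_v-P_w\|=\sin\dP(v,w)$. For $A\neq0$ and pairs $p=(\la,v)$, $q=(\zeta,w)$ in
$\C\times\mathbb{P}(\C^n)$ put
\[
 \dist_A(p,q)^2:=\frac{|\la-\zeta|^2}{\|A\|_F^2}+\dP(v,w)^2 .
\]
We omit the subscript when $\|A\|_F=1$.

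We use Weyl's inequality~\cite[\S7.3]{HJ}: the $i$th largest singular values of two
$n\times n$ matrices $X,Y$ differ by at most $\|X-Y\|$.

\subsection{Condition of a triple}

Let $A_{\la,v}:=P_v(A-\la)|_{v^\perp}$, an endomorphism of $v^\perp$, and let
$\gamma(A,\la,v)$ be its smallest singular value. Equivalently, $\gamma(A,\la,v)$ is
the second smallest singular value of the $n\times n$ matrix $P_v(A-\la)P_v$. The
\emph{condition number} is
\[
 \mu(A,\la,v):=\|A\|_F\,\|A_{\la,v}^{-1}\|=\frac{\|A\|_F}{\gamma(A,\la,v)} .
\]
It is unchanged when $A$ and $\la$ are multiplied by the same positive number. If
$(\la,v)$ is an eigenpair of $A$, then $\gamma>0$ exactly when $\la$ is simple. If
moreover $\|A\|_F=1$, then $\gamma\le\|A-\la\|\le2$.

The next two lemmas are proved in Section~\ref{sec:local}.

\begin{lemma}\label{lem:lip}
Let $\|B\|_F=1$ and let $p$ be an eigenpair of $B$. For every matrix $B'$ and every
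pair $q$,
\[
 |\gamma(B',q)-\gamma(B,p)|\le\|B'-B\|+5\,\dist(p,q).
\]
\end{lemma}

\begin{lemma}\label{lem:start}
Let $M$ be diagonal, with diagonal entries at mutual distances at least $g>0$. If
$\|E\|\le g/8$, then $\gamma(M+E,p)\ge g/4$ for every eigenpair $p$ of $M+E$.
\end{lemma}

\subsection{Newton's method and approximate eigenpairs}

Linearize the equation $(A-\zeta)w=0$ at $(\zeta,w)$, allowing only corrections to
$w$ that lie in $w^\perp$. This gives the \emph{Newton map}
$N_A(\zeta,w)=(\zeta',w')$, where
\begin{equation}\label{eq:newton}
 (A-\zeta)w'=(\zeta'-\zeta)w,\qquad w'-w\in w^\perp .
\end{equation}
If $A_{\zeta,w}$ is invertible, the unique solution is
$w'=w-A_{\zeta,w}^{-1}P_w(A-\zeta)w$ and
$\zeta'=\zeta+\langle(A-\zeta)w',w\rangle/\|w\|^2$. The map commutes with scaling
$w$, and with scaling $A$ and $\zeta$ together.

\begin{definition}
Let $p$ be an eigenpair of $A$ with simple eigenvalue. A pair $q$ is an
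\emph{approximate eigenpair} of $A$ associated with $p$ if, for all $k\ge1$, the
iterate $N_A^k(q)$ is defined and
$\dist_A(N_A^k(q),p)\le(1/2)^{2^k-1}\dist_A(q,p)$.
\end{definition}

The following is also proved in Section~\ref{sec:local}.

\begin{proposition}\label{prop:newton}
Let $\|B\|_F=1$, let $p$ be an eigenpair of $B$ with $\gamma:=\gamma(B,p)>0$, and
suppose $d:=\dist(q,p)\le\gamma/10$. Then $N_B(q)$ is defined,
\[
 \dist(N_B(q),p)\le 2d^2/\gamma\le d/5,
\]
and $q$ is an approximate eigenpair of $B$ associated with $p$.
\end{proposition}

\subsection{Gaussian measures}

We write $A\sim\mcN(\oA,\sigma^2)$ if the entries of $A-\oA$ are independent with
density $(\pi\sigma^2)^{-1}e^{-|z|^2/\sigma^2}$ on $\C$. The key estimate, proved in
Section~\ref{sec:gauss}, is the following.

\begin{theorem}\label{thm:gauss}
Let $\oA\in\Cnn$, $\sigma>0$ and $A\sim\mcN(\oA,\sigma^2)$. The eigenpairs
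$(\la_j,v_j)$ of $A$, whose eigenvalues are almost surely distinct, satisfy
\[
 \E\sum_{j=1}^n\big\|A_{\la_j,v_j}^{-1}\big\|_F^2\le\frac{n(n-1)}{\sigma^2}.
\]
\end{theorem}

The \emph{truncated Gaussian} $\mcN_T(\oA,\sigma^2)$ is $\mcN(\oA,\sigma^2)$
conditioned on $\|A-\oA\|_F\le T:=\sqrt2\,n$. Since $\E\|A-\oA\|_F^2=n^2\sigma^2$,
Markov's inequality shows that this event has probability at least $1/2$ when
$\sigma\le1$. In that case truncation at most doubles the expectation of a
nonnegative function.

The \emph{average cost} of an algorithm is its expected cost for $A\sim\mcN(0,1)$.
Its \emph{smoothed cost} is the supremum, over $\|\oA\|_F=1$, of its expected cost
for $A\sim\mcN_T(\oA,\sigma^2)$. Both include the expectation over any random
choices made by the algorithm.

\subsection{The continuation algorithm}

Let $\|M\|_F=1$ and $A\notin\R M$. Let $\alpha\in(0,\pi)$ be the angle between $M$
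and $A$ in the real Euclidean space $\Cnn$. The radial projection of the segment
$[M,A]$ to the unit sphere, parameterized by arc length, is
\[
 B_\theta:=\frac{\sin(\alpha-\theta)\,M+\sin\theta\;A/\|A\|_F}{\sin\alpha},
 \qquad 0\le\theta\le\alpha .
\]
As in~\cite{BC}, set $\xi:=0.001461$. We only use that $1/700\le\xi\le1/600$.

\begin{quote}
\hrule\medskip
{\bf Algorithm} \textsf{Path-follow}\\
{\bf Input:} $A$, $M$ as above, and an eigenpair $p_0$ of $M$\\[3pt]
\hspace*{1em}$\theta:=0$,\quad $(\zeta,w):=p_0$\\
\hspace*{1em}{\tt repeat}\\
\hspace*{3em}$\theta:=\min\{\alpha,\ \theta+\xi/\mu^2(B_\theta,\zeta,w)\}$\\
\hspace*{3em}$(\zeta,w):=N_{B_\theta}(\zeta,w)$\\
\hspace*{1em}{\tt until} $\theta=\alpha$\\[3pt]
{\bf Output:} $(\|A\|_F\,\zeta,\ w)$
\medskip\hrule
\end{quote}

\begin{remark}\label{rem:print}
With $\theta=\tau\alpha$, this is the iteration analyzed in~\cite[Section~5]{BC}.
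The printed description in~\cite{BC} departs from it in two places. First, the
Newton correction to the eigenvalue has the wrong sign; the sign
in~\eqref{eq:newton} is that of~\cite[(11)]{ABBCS}. Second, the pseudocode uses
unnormalized matrices $Q\in[M,A]$. To match the analysis, which takes place on the
sphere, it must multiply $\zeta$ by $\|Q_{\rm new}\|_F/\|Q_{\rm old}\|_F$ whenever
$Q$ is updated. This factor need not be close to $1$: for $A$ near $2M$ there is a
single step, and the factor is near $2$.
\end{remark}

If no $B_\theta$ has a multiple eigenvalue, the implicit function theorem continues
$p_0$ to a unique smooth curve $p_\theta=(\la_\theta,v_\theta)$ of eigenpairs of
$B_\theta$. We prove the next result in Section~\ref{sec:path}.

\begin{proposition}\label{prop:path}
Suppose that no $B_\theta$ has a multiple eigenvalue. Then \textsf{Path-follow}
halts after
\[
 K\le1+1000\int_0^\alpha\mu^2(B_\theta,p_\theta)\,d\theta
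\]
steps. Its output is an approximate eigenpair of $A$ associated with
$(\|A\|_F\la_\alpha,v_\alpha)$.
\end{proposition}

\subsection{Initial triples and global algorithms}

Let $k:=\lceil\sqrt n\,\rceil-1$. Let $D_n$ be the diagonal matrix whose entries are
the first $n$ points, in lexicographic order, of the grid
\[
 \big\{(-1+2a/k)+i(-1+2b/k)\ :\ a,b\in\{0,\dots,k\}\big\},
\]
and put $M:=D_n/\|D_n\|_F$. The grid has spacing $2/k>2/\sqrt n$, and
$\|D_n\|_F\le\sqrt{2n}$. So the diagonal entries $m_1,\dots,m_n$ of $M$ satisfy
\begin{equation}\label{eq:gap}
 |m_j-m_l|\ge1/n\qquad(j\ne l).
\end{equation}

Algorithm \textsf{Single\_Eigenpair} draws $j$ uniformly from $\{1,\dots,n\}$ and
runs \textsf{Path-follow} on $A$, $M$ and $(m_j,e_j)$. Algorithm
\textsf{All\_Eigenpairs} runs it for every $j$.

\begin{theorem}\label{thm:main}
For Lebesgue almost every $A\in\Cnn$, \textsf{Single\_Eigenpair} returns an
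approximate eigenpair of $A$, and \textsf{All\_Eigenpairs} returns $n$ approximate
eigenpairs associated with pairwise different eigenpairs. For $0<\sigma\le1$ their
costs are bounded as follows.
\begin{center}\upshape
\begin{tabular}{lcc}
 & average cost & smoothed cost\\ \hline
\textsf{Single\_Eigenpair} & $\Oh(n^7)$ & $\Oh(n^7/\sigma^2)$\\
\textsf{All\_Eigenpairs} & $\Oh(n^8)$ & $\Oh(n^8/\sigma^2)$
\end{tabular}
\end{center}
\end{theorem}

\section{Some properties of the condition number}\label{sec:local}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Write $p=(\la,v)$ and $q=(\zeta,w)$. The difference
$P_w(B'-\zeta)P_w-P_v(B-\la)P_v$ equals
\[
 P_w(B'-B+\la-\zeta)P_w+(P_w-P_v)(B-\la)P_w+P_v(B-\la)(P_w-P_v).
\]
Since $\|B-\la\|\le2$, its norm is at most $\|B'-B\|+|\la-\zeta|+4\dP(v,w)$. Apply
Weyl's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
Let $p=(\la,v)$ with $\|v\|=1$. Since $(M+E-\la)v=0$, we have
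\[
 P_v(M+E-\la)P_v=P_v(M+E-\la)=(M-\la)+P_vE-vv^*(M-\la).
\]
As $M$ is diagonal, $\|v^*(M-\la)\|=\|(M-\la)v\|=\|Ev\|$. So the left side is within
$2\|E\|\le g/4$ of $M-\la$. At most one diagonal entry of $M$ is at distance less
than $g/2$ from $\la$, so the second smallest singular value of $M-\la$ is at least
$g/2$. Apply Weyl's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:newton}]
Write $p=(\la,v)$, $q=(\zeta,w)$ and $\delta=\dP(v,w)\le d\le1/5$. By
Lemma~\ref{lem:lip}, $\gamma(B,q)\ge\gamma/2$, so $(\zeta',w')=N_B(q)$ is defined.
Scale $w$ and $v$ so that $\|w\|=1$ and $v=w+h$ with $h\perp w$. Then
$\|h\|=\tan\delta\le\sqrt2\,\delta$.

Subtracting $(B-\zeta)v=(\la-\zeta)v$ from~\eqref{eq:newton} gives
\[
 (B-\zeta)(w'-v)=(\zeta'-\la)w-(\la-\zeta)h,\qquad w'-v\in w^\perp .
\]
The components of this equation in $w^\perp$ and along $w$ yield, respectively,
\[
 \|w'-v\|\le\frac2\gamma\,|\la-\zeta|\,\|h\|\le\frac{\sqrt2\,d^2}{\gamma},\qquad
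 |\zeta'-\la|=|\langle B(w'-v),w\rangle|\le\|w'-v\| ,
\]
where we used $2|\la-\zeta|\delta\le d^2$. The segment from $w'$ to $v$ lies in
$w+w^\perp$, hence outside the open unit ball, where radial projection to the sphere
does not increase lengths. So $\dP(w',v)\le\|w'-v\|$ as well, and
$\dist(N_B(q),p)\le2d^2/\gamma\le d/5$.

The hypothesis therefore holds for $N_B(q)$ too. By induction,
$\dist(N_B^k(q),p)\le(2d/\gamma)^{2^k-1}d$ for all $k$, and $2d/\gamma<1/2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:path}}\label{sec:path}

Put $\gamma_\theta:=\gamma(B_\theta,p_\theta)=1/\mu(B_\theta,p_\theta)\in(0,2]$.
Choose the representatives $v_\theta$ so that $\|v\|=1$ and $\dot v\perp v$.
Differentiating $Bv=\la v$ gives
\[
 (B-\la)\dot v=\dot\la v-\dot Bv,\qquad \|\dot B\|\le\|\dot B\|_F=1 .
\]
The components in $v^\perp$ and along $v$ yield $\|\dot v\|\le1/\gamma_\theta$ and
$|\dot\la|\le1+\|\dot v\|\le3/\gamma_\theta$. Thus $p_\theta$ moves with speed at
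most $4/\gamma_\theta$. By Lemma~\ref{lem:lip}, $\gamma_\theta$ is a Lipschitz
function of $\theta$, with
$|\dot\gamma_\theta|\le1+20/\gamma_\theta\le22/\gamma_\theta$ almost everywhere.
Hence
\begin{equation}\label{eq:44}
 |\gamma_\theta^2-\gamma_{\theta'}^2|\le44\,|\theta-\theta'| .
\end{equation}

Let $\theta_i$ and $q_i$ be the values of $\theta$ and $(\zeta,w)$ after $i$ steps,
and abbreviate $\gamma_i:=\gamma_{\theta_i}$. We show by induction that
\begin{equation}\label{eq:inv}
 \dist(q_i,p_{\theta_i})\le\gamma_i/50 .
\end{equation}
This is trivial for $i=0$. Suppose it holds for some $i$ with $\theta_i<\alpha$. By
Lemma~\ref{lem:lip}, $\gamma(B_{\theta_i},q_i)$ lies between $0.9\gamma_i$ and
$1.1\gamma_i$. So the proposed step $h_i:=\xi\,\gamma(B_{\theta_i},q_i)^2$ satisfies
\[
 0.0011\,\gamma_i^2\le h_i\le0.0021\,\gamma_i^2 .
\]
By~\eqref{eq:44}, $0.9\gamma_i^2\le\gamma_\theta^2\le1.1\gamma_i^2$ on
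$[\theta_i,\theta_{i+1}]$. On this interval $p_\theta$ therefore travels at most
$4h_i/(0.9\gamma_i)\le0.01\gamma_i$, and so
\[
 \dist(q_i,p_{\theta_{i+1}})\le0.03\,\gamma_i\le\gamma_{i+1}/10 .
\]
By Proposition~\ref{prop:newton}, the Newton step is defined and divides this
distance by at least $5$. This proves~\eqref{eq:inv} for $i+1$.

Every step that does not reach $\alpha$ has length $h_i$, and so contributes at
least $h_i/(1.1\gamma_i^2)\ge1/1000$ to the finite integral
$\int_0^\alpha\gamma_\theta^{-2}d\theta$. This gives termination and the bound on
$K$. Finally, \eqref{eq:inv} for $i=K$ and Proposition~\ref{prop:newton} show that
$q_K$ is an approximate eigenpair of $B_\alpha=A/\|A\|_F$ associated with
$p_\alpha$. Scaling by $\|A\|_F$ finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{sec:gauss}

We have
$\|A_{\la,v}^{-1}\|_F^2=\sum_{k=1}^n\|A_{\la,v}^{-1}P_ve_k\|^2$. It is therefore
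enough to fix $k$ and prove that
\begin{equation}\label{eq:row}
 \E S\le\frac{n-1}{\sigma^2},\qquad\text{where}\quad
 S:=\sum_{j=1}^n\big\|A_{\la_j,v_j}^{-1}P_{v_j}e_k\big\|^2 .
\end{equation}

\subsection{A curve through the eigenvectors}

Put $f(z):=\det(A-z)$ and $u(z):=\mathrm{adj}(A-z)e_k$, so that
\begin{equation}\label{eq:adj}
 (A-z)u(z)=f(z)e_k .
\end{equation}
The coordinates of $u$ are the cofactors of the $k$th row of $A-z$. Thus $u$ is a
vector polynomial of degree $n-1$ that \emph{does not depend on the $k$th row of
$A$}.

Almost surely $f$ has simple roots and $u$ has no zero. Indeed, by~\eqref{eq:adj} a
zero of $u$ is a common root of $f$ and the coordinate $u_k$. The discriminant of
$f$ and the resultant of $f$ and $u_k$ are polynomials in $A$. Neither vanishes at
the matrix of an $n$-cycle, for which $f=\pm(z^n-1)$ and $u_k=\pm z^{n-1}$.

For such $A$ define the continuous function
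\[
 \omega(z):=\frac{\|P_{u(z)}u'(z)\|^2}{\|u(z)\|^2}
 =\frac{\|u\|^2\|u'\|^2-|\langle u',u\rangle|^2}{\|u\|^4}
 =\frac14\,\Delta\log\|u(z)\|^2 .
\]
Let $(\la,v)$ be an eigenpair of $A$. By~\eqref{eq:adj} we may take $v=u(\la)$.
Differentiating~\eqref{eq:adj} at $\la$ gives $(A-\la)u'(\la)-v=f'(\la)e_k$. Apply
$P_v$ and use $(A-\la)v=0$ to get $A_{\la,v}P_vu'(\la)=f'(\la)P_ve_k$. Consequently
\begin{equation}\label{eq:S}
 S=\sum_{j=1}^n\omega(\la_j)\,r_j^2,\qquad
 r_j:=\frac{\|u(\la_j)\|}{|f'(\la_j)|}.
\end{equation}

\subsection{The area of the curve}

Let $dm$ be Lebesgue measure on $\C$. By Green's formula,
\[
 \int_{|z|<R}\omega\,dm
 =\frac12\int_0^{2\pi}
 \frac{\mathrm{Re}\,\langle zu'(z),u(z)\rangle}{\|u(z)\|^2}\bigg|_{z=Re^{i\varphi}}d\varphi .
\]
Since $u$ has degree $n-1$, the integrand on the right tends uniformly to $n-1$ as
$R\to\infty$. Hence
\begin{equation}\label{eq:area}
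 \int_\C\omega\,dm=\pi(n-1).
\end{equation}

\subsection{Averaging over one row}

Condition on all rows but the $k$th. This fixes $u$ and $\omega$. For $\e>0$ let
$U_\e:=\{z:|f(z)|<\e\|u(z)\|\}$. For any $c<1$ and all small $\e$, the set $U_\e$
contains the disjoint discs with centers $\la_j$ and radii $c\,\e r_j$. So
\eqref{eq:S} gives
\begin{equation}\label{eq:liminf}
 S\le\liminf_{\e\to0}\frac1{\pi\e^2}\int_{U_\e}\omega\,dm .
\end{equation}

The $k$th coordinate of~\eqref{eq:adj} reads $f(z)=\sum_la_{kl}u_l(z)-zu_k(z)$. For
fixed $z$, the quotient $f(z)/\|u(z)\|$ is therefore a complex Gaussian of variance
$\sigma^2$. Whatever its mean, its density is at most $1/(\pi\sigma^2)$. Thus
$z\in U_\e$ with probability at most $\e^2/\sigma^2$. By~\eqref{eq:liminf}, Fatou's
lemma, Tonelli's theorem and~\eqref{eq:area}, the conditional expectation of $S$ is
at most
\[
 \liminf_{\e\to0}\frac1{\pi\e^2}\int_\C\frac{\e^2}{\sigma^2}\,\omega\,dm
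 =\frac{n-1}{\sigma^2}.
\]
This proves~\eqref{eq:row}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Correctness}

For fixed $A$, the discriminant of the characteristic polynomial of $M+zA$ is a
polynomial in $z$ that does not vanish at $0$. It has finitely many roots. So the
ray $\{M+se^{i\varphi}A:s>0\}$ contains a matrix with a multiple eigenvalue for only
finitely many $\varphi\in[0,2\pi)$. Lebesgue measure is invariant under
$A\mapsto e^{i\varphi}A$. By Fubini's theorem, for almost every $A$ all the matrices
$Q_s:=M+sA$, $s\ge0$, have simple spectrum. For almost every $A$ it is also true
that $A\notin\R M$ and that $A$ has simple spectrum.

Each $B_\theta$ is a positive multiple of $A$ or of some $Q_s$, so
Proposition~\ref{prop:path} applies to all $n$ starting pairs. By uniqueness of
continuation, the $n$ curves $p_\theta$ never meet. They therefore give all the
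eigenpairs of each $B_\theta$, and the first assertion of the theorem follows.

\subsection{A change of variables}

Let $L(A)$ be the total number of steps on the $n$ paths. For $Q$ with simple
spectrum put $F(Q):=\sum_p\gamma(Q,p)^{-2}$, summed over its $n$ eigenpairs. If
$B_\theta=Q_s/\|Q_s\|_F$, then the squared condition numbers of the eigenpairs of
$B_\theta$ add up to $\|Q_s\|_F^2F(Q_s)$.

In the real plane spanned by $M$ and $A$, the point $Q_s$ has orthonormal
coordinates $(1+s\|A\|_F\cos\alpha,\ s\|A\|_F\sin\alpha)$ and polar angle $\theta$.
So $d\theta/ds=\|A\|_F\sin\alpha/\|Q_s\|_F^2$, and Proposition~\ref{prop:path} gives
\begin{equation}\label{eq:L}
 L(A)\le n+1000\,\|A\|_F\int_0^\infty F(M+sA)\,ds .
\end{equation}

\subsection{The expected number of steps}

Let $\|\oA\|_F\le1$, $0<\sigma\le1$ and $A\sim\mcN_T(\oA,\sigma^2)$. Then
$\|A\|_F\le\sqrt2\,n+1\le2n$. We split the integral in~\eqref{eq:L} at
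$s_0:=1/(16n^2)$.

For $s\le s_0$ we have $\|sA\|\le1/(8n)$. By~\eqref{eq:gap} and
Lemma~\ref{lem:start}, $F(M+sA)\le16n^3$. This range contributes at most $n$ to the
integral.

For $s>s_0$, note that without truncation $M+sA$ has the law
$\mcN(M+s\oA,s^2\sigma^2)$. The operator norm is at most the Frobenius norm, and
truncation costs a factor of at most $2$. So Theorem~\ref{thm:gauss} gives
$\E F(M+sA)\le2n^2/(s^2\sigma^2)$. This range contributes at most
$2n^2/(s_0\sigma^2)=32n^4/\sigma^2$ in expectation. Altogether,
\begin{equation}\label{eq:final}
 \E L(A)\le n+2000\,n\Big(n+\frac{32n^4}{\sigma^2}\Big)
 \le65000\,\frac{n^5}{\sigma^2}.
\end{equation}

The number $L(A)$ depends only on $A/\|A\|_F$, which is uniform on the sphere under
both $\mcN(0,1)$ and $\mcN_T(0,1)$. So the case $\oA=0$, $\sigma=1$
of~\eqref{eq:final} covers the average analysis. Algorithm
\textsf{All\_Eigenpairs} makes $L(A)$ steps, and \textsf{Single\_Eigenpair} makes
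$L(A)/n$ steps in expectation over $j$. Each step costs $\Oh(n^3)$, which gives the
four bounds. \qed

\begin{remark}\label{rem:frob}
Theorem~\ref{thm:main} remains true if the step size is computed from
$\gamma_F:=1/\|A_{\la,v}^{-1}\|_F$ instead of $\gamma$. This needs only a matrix
inversion. In terms of the singular values $s_i$ of $A_{\la,v}$ we have
$\gamma_F=(\sum_is_i^{-2})^{-1/2}\le\gamma$. The partial derivatives
$(\gamma_F/s_i)^3$ are positive and add up to at most $1$, so Weyl's inequality
proves Lemma~\ref{lem:lip} for $\gamma_F$ too. The proofs of
Propositions~\ref{prop:newton} and~\ref{prop:path} use only that lemma and the
bounds $\gamma\le2$ and $\|A_{\la,v}^{-1}\|\le1/\gamma$, so they carry over.
Theorem~\ref{thm:gauss} is already stated for the Frobenius norm. The only change is
that the range $s\le s_0$ now contributes at most $n^2$, and the final bound
in~\eqref{eq:final} still holds.
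\end{remark}

\end{document}
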